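# Calibration Scheduling with Preemptive Jobs and Activation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angel et al. (Journal of Scheduling, 2021) showed that the number of calibrations of a single machine can be minimized in polynomial time in two settings: preemptive jobs of arbitrary length with instantaneous calibrations, and unit-time jobs with calibrations that take $\lambda$ time units to activate. We ask what happens when long preemptive jobs and an activation length occur together. We consider one machine, integer data and one calibration type of length $T$. First, we prove that deciding whether any feasible schedule exists is NP-complete, even when $T=2\lambda$. Then we show that an optimal schedule can be computed in time polynomial in the input size and in $\min\{\lambda,T\}$. Consequently, the optimum can be matched in time polynomial in the input size and $1/\varepsilon$ if each activation may end $\varepsilon\lambda$ early. Finally, we show that the hardness comes from the freedom to recalibrate before the current calibration expires. Without this freedom, the problem is polynomial for all $\lambda$ and $T$.

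## 1 Introduction

Bender et al. (2013) introduced scheduling with calibrations to model tests that can be trusted only if the machine was calibrated recently. We study the following single-machine version. There are $n$ jobs. Job $j$ needs $p_j$ units of processing inside its window $[r_j,d_j)$, and it may be preempted. A calibration started at time $t$ blocks the machine during $[t,t+\lambda)$ and then makes it usable until $t+\lambda+T$. The number $\lambda$ is the *activation length*. A new calibration may start before the current one expires, which we call *early recalibration*. All data and times are integers, written in binary. The goal is to complete all jobs with as few calibrations as possible.

For unit-time jobs and $\lambda=0$, Bender et al. (2013) solved the problem with their Lazy Binning algorithm. Angel et al. (2021) extended this in two directions. For $\lambda=0$ and arbitrary processing times, they gave an $O(n^2)$ algorithm. For unit-time jobs, arbitrary $\lambda$ and $K$ calibration types, they gave an $O(n^{19}K^2)$ dynamic program. They also proved NP-hardness for arbitrary processing times, by a reduction that uses one calibration type for each number of a Subset Sum instance.

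Other variants have been considered. Fineman and Sheridan (2015) studied non-preemptive jobs with resource augmentation. Chen et al. (2020) gave pseudopolynomial and approximation algorithms for many types of instantaneous calibrations. Chen et al. (2024) considered several machines, and Chen and Zhang (2022) studied online unit-time jobs with an activation length. A similar constraint on the machine appears in flexible periodic maintenance, where non-preemptive problems are strongly NP-hard (Sbihi and Varnier 2008).

To our knowledge, the two extensions of Angel et al. have not been studied together. Splitting the jobs into unit-time jobs gives only a pseudopolynomial algorithm. With one calibration type and free preemption, there is no type to choose and no job to pack, so one might expect a polynomial algorithm. One might also expect early recalibration to be harmless, since Angel et al. allow it only to make more instances feasible. Unless P = NP, both expectations are wrong.

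**Our contributions.** All results concern one machine and one calibration type. In Section 2, we prove that feasibility is NP-complete. Hence no polynomial-time algorithm achieves any approximation ratio unless P = NP. We also solve the problem in time polynomial in the input size and $T$. In Section 3, we give our main algorithm, which is optimal and runs in time polynomial in the input size and $\lambda$. Thus an instance can be hard only if both $\lambda$ and $T$ are large.

In Section 4, we deduce a fully polynomial scheme with resource augmentation. In Section 5, we forbid early recalibration and obtain a polynomial-time algorithm for arbitrary $\lambda$ and $T$.

## 2 Arbitrary processing times, preemption and activation length

We assume $\lambda\ge1$ and write $L=T+\lambda$. Calibrations may start at any integer time. To forbid negative times, raise all release times to at least $\lambda$ and add a job that fills $[-T,0)$. This job accounts for exactly one extra calibration.

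**Definition 1.** A *plan* is a sequence of *blocks* $[s_1,e_1),\dots,[s_q,e_q)$ with $1\le e_i-s_i\le T$ and $s_{i+1}-e_i\ge\lambda$. The intervals $[e_i,s_{i+1})$ are its *gaps*. A block of length $T$ is *full*. The plan is *feasible* if the jobs can be scheduled in the union $A$ of its blocks.

The usable periods of a schedule form a plan, and a plan is realized by calibrating at the times $s_i-\lambda$. We therefore seek a feasible plan with the fewest blocks. Forbidding early recalibration amounts to requiring that all blocks be full.

**Definition 2.** Release times and deadlines are *events*. A *span* is an interval $[t,t')$ between two events. A *cell* is a span between consecutive events. For a span $K$, let $W(K)$ be the total processing time of the jobs whose windows lie in $K$. The *supply* of $K$ is $|A\cap K|$, and its *slack* is $\mathrm{sl}(K)=|A\cap K|-W(K)$. We set $\mathrm{sl}(\emptyset)=0$.

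There are at most $2n-1$ cells. We use the criterion of Horn (1974), applied after deleting the unusable time: a plan is feasible if and only if every span has nonnegative slack. In that case the Earliest Deadline First (EDF) policy meets all deadlines.

**Proposition 1.** *Deciding whether a feasible plan exists is NP-hard. This holds even if $T/\lambda$ is any fixed integer at least $2$ and any two windows are nested or disjoint.*

*Proof.* We reduce from Subset Sum (Garey and Johnson 1979). We are given positive integers $a_1,\dots,a_N$ with sum $S$ and a target $0<B<S$. For a set $X$ of indices, write $a(X)=\sum_{i\in X}a_i$. Let $M=3S$ and $\lambda=2M$, and let $T\ge4M$ be the prescribed multiple of $\lambda$.

For each $i$, create a *region* made of three consecutive intervals $U_i,F_i,V_i$ with
$$|U_i|=T/2+M,\qquad |F_i|=2a_i,\qquad |V_i|=T/2+M-3a_i .$$
The region has length $T+\lambda-a_i$. Consecutive regions are separated by $T+2\lambda$ time units. There are three kinds of jobs.

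- The middle $T$ units of each separation form the window of a *rigid* job of length $T$.
- There are $N+1$ *local* jobs. The first has window $U_1$ and length $T/2$. For $1\le i<N$, there is one of length $T$ whose window runs from the start of $V_i$ to the end of $U_{i+1}$. The last has window $V_N$ and length $T/2-2S+B$.
- One *global* job of length $2(S-B)$ has the whole horizon as its window.

A rigid job forces a block that coincides with its window, so all other jobs must run inside the regions. Together they need $NT-B$ units. The local jobs alone need $NT-2S+B$ units, and they cannot use any $F_i$.

Suppose a feasible plan exists, and let $X$ be the set of regions met by at least two blocks. A region $i\in X$ contains a gap, so it supplies at most $T-a_i$ units. A region $i\notin X$ supplies at most $T$ units, and at most $T-2a_i$ of them lie outside $F_i$. Indeed, a block that meets both $U_i$ and $V_i$ contains $F_i$, while each of $U_i,V_i$ has length at most $T/2+M\le T-2a_i$. Therefore
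$$NT-B\le NT-a(X)\qquad\text{and}\qquad NT-2S+B\le NT-2S+a(X),$$
which gives $a(X)=B$.

Conversely, suppose $a(X)=B$. Let $h_i=a_i$ for $i\in X$ and $h_i=2a_i$ otherwise. Let $H_i=h_1+\dots+h_i$, so that $H_0=0$ and $H_N=2S-B$. We supply $T/2+H_{i-1}$ units in $U_i$ and $T/2-H_i$ units in $V_i$. These amounts fit, and their sum is $T-h_i$.

- If $i\notin X$, place both parts next to $F_i$. Together with $F_i$ they form one full block.
- If $i\in X$, place the parts at the two ends of the region. They form two blocks with a gap of exactly $\lambda$.

Add the blocks of the rigid jobs. Every local job receives exactly its length. The global job receives $\sum_{i\notin X}2a_i=2(S-B)$ units in the intervals $F_i$. ∎

An optimal plan may have exponentially many blocks. We remove this difficulty by a proximity argument in the spirit of Cook et al. (1986). The optimum of an infeasible instance is $+\infty$.

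**Proposition 2.** *In polynomial time, one can either detect infeasibility or compute an integer $\mu$ and a compressed instance whose optimum is smaller by exactly $\mu$. The compressed instance has the same $n,T,\lambda$ and total processing time $P=O(n^4T)$. If it is feasible, its optimum is at most $m:=\lceil P/T\rceil+4n=O(n^4)$. The same holds when all blocks must be full.*

*Proof.* **Packing.** Consider an optimal schedule. Let $x_{jI}$ be the amount of job $j$ processed in cell $I$, and let $x_I=\sum_jx_{jI}$. A block contained in a cell is *inner*. Every other block has an event in its interior. Thus there are at most $2n$ non-inner blocks, and at most two meet any cell.

Let $w_I\ge0$ be the part of $x_I$ that exceeds the supply of the non-inner blocks in $I$. Then $x_I-2T\le w_I\le x_I$. Replace the inner blocks of $I$ by $\lceil w_I/T\rceil$ blocks of total length $w_I$, all full except possibly the last. Start them where the first inner block started, and separate them by gaps of length $\lambda$. When full blocks are required, keep the last one full too. The new blocks are no more numerous and end no later than the old ones. We may thus assume that every cell is packed in this way. This also proves the bound $m$ for any feasible instance of total processing time $P$.

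**Proximity.** Any $L$ consecutive time units contain at most $T$ usable ones. Hence $x_I\le c_I:=(\lfloor |I|/L\rfloor+1)T$. By maximum flow, compute an integer assignment $x^*$ of the jobs to the cells of their windows that respects the capacities $c_I$. If none exists, the instance is infeasible.

Suppose the instance is feasible, and choose an optimal schedule minimizing $\|x-x^*\|_1$. View $x^*-x$ as a flow on the bipartite graph of jobs and cells. Standard flow decomposition writes it as a sum of at most $4n^2$ paths and cycles that agree with it in sign. Each path moves load from a cell with $x_I>x^*_I$ to a cell with $x_{I'}<x^*_{I'}$.

Suppose one of them has value at least $4T$, and move $T$ units along it. For a cycle, the plan needs no change. For a path, we had $x_I\ge4T$ and $x_{I'}\le c_{I'}-4T$. Delete one full inner block of $I$. Replace the inner blocks of $I'$ by
$$\lceil w_{I'}/T\rceil+1\le\lfloor |I'|/L\rfloor-2$$
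full blocks. These fit at distance at least $L$ from both ends of $I'$, so they conflict with no other block. In both cases we get an optimal schedule closer to $x^*$, a contradiction. Hence $|x_{jI}-x^*_{jI}|\le16n^2T$.

**Compression.** Let
$$k_{jI}=\max\{0,\lfloor x^*_{jI}/T\rfloor-16n^2-4\},\qquad k_I=\sum_jk_{jI},\qquad \mu=\sum_Ik_I .$$
Shorten each cell $I$ by $k_IL$ and each job $j$ by $T\sum_Ik_{jI}$. All lengths remain positive, and the total processing time becomes at most $2n^2(16n^2+5)T$.

In the schedule chosen above, $x_{jI}\ge(k_{jI}+4)T$ whenever $k_{jI}>0$. So $w_I\ge(k_I+2)T$ whenever $k_I>0$. Cut the first $k_I$ inner blocks of $I$, with the gaps that follow them, out of the time axis. This gives a feasible plan of the compressed instance with $\mu$ fewer blocks.

Conversely, take a feasible plan of the compressed instance. At a point inside each shortened cell $I$, insert $k_I$ copies of a pattern of length $L$, chosen as follows.

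- If a block has been running for $a\ge1$ units, use $T-a$ usable, $\lambda$ unusable and $a$ usable units.
- Otherwise, let $a$ be the time since the last block ended, capped at $\lambda$ (and $a=\lambda$ if there is no earlier block). Use $\lambda-a$ unusable, $T$ usable and $a$ unusable units.

Each copy adds one block and $T$ units of supply to $I$, and a plan of full blocks remains one. We obtain a feasible plan of the original instance with $\mu$ more blocks. ∎

Our algorithms describe their output by a plan of the compressed instance and the numbers $k_{jI}$. Such a plan is a polynomial-size certificate, so the problem of Proposition 1 is **NP-complete**.

We can also split the compressed instance into $O(n^4T)$ unit-time jobs and apply the dynamic program of Angel et al. (2021). This solves the problem in time polynomial in the input size and $T$.

## 3 Short activation length

We now let $T$ be arbitrary and aim for a running time polynomial in $\lambda$. We work with a compressed instance and its bound $m$.

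The usual method is to list a small set of relevant times and run a dynamic program over it. Here, the position of a block can depend on the total length lost in all earlier non-full blocks, and this total has exponentially many possible values. We show that such a block lies close to the latest position allowed by one of polynomially many subproblems. The relevant times can then be computed from left to right.

Set
$$G=4n\lambda,\qquad\theta=G+\lambda,\qquad\rho=m\theta .$$
Suppose the instance is feasible. Among the feasible plans with the fewest blocks, consider those of maximum total length. Among these, fix a plan $\sigma$ that maximizes $\sum_is_i$. It exists because every block of an optimal plan meets a window. The symbols $s_i,e_i,A$ and $\mathrm{sl}$ now refer to $\sigma$.

**Definition 3.** A gap is *short* if its length is at most $\theta$. In the sequence of endpoints $s_1,e_1,s_2,e_2,\dots$, two neighbours are *linked* if they bound a full block or a short gap. A *train* is a maximal sequence of linked endpoints. It is *pinned* if one of its endpoints is within distance $\rho$ of an event, and *free* otherwise. Let
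$$\Psi=\{t+iT+\delta:\ t\text{ an event},\ i,\delta\in\mathbb Z,\ |i|\le m,\ |\delta|\le2\rho\}.$$

All endpoints of pinned trains belong to $\Psi$. A short gap of a free train contains no event and is farther than $\rho$ from every event. So *translating such a gap by at most $\rho$ changes the supply of no cell*. We use this fact repeatedly.

**Proposition 3.** *A free train consists of the endpoints of consecutive full blocks, which we call free blocks. For every free block $i$, there is a span $[t,t')$ of slack zero with $t<s_i<t'$ that ends before the last endpoint of its train.*

*Proof.* A train begins either with a start that is not preceded by a short gap, or with the end of a non-full block. The symmetric statement holds for its last endpoint. We exclude three cases for a free train.

If it begins and ends with starts, move it one unit to the left. The result is a plan of larger total length in which no cell loses supply. If it begins and ends with ends, move it to the right, with the same effect. If it begins with an end and ends with a start, move it one unit to the right. Then all supplies and the total length are unchanged, and either a block vanishes or $\sum_i s_i$ increases. Each case contradicts the choice of $\sigma$.

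Now let $i$ be a free block. Let $i'\ge i$ be the first block not followed by a gap of length exactly $\lambda$. It belongs to the same train. Moving blocks $i,\dots,i'$ one unit to the right gives a plan, which must be infeasible. The only changes of supply are the loss of one unit at $s_i$ and the gain of one unit at $e_{i'}$. So some span of slack zero contains $s_i$ but not $e_{i'}$. ∎

We next define the subproblems that locate the free trains.

**Definition 4.** A *key* is a tuple $\kappa=(u,v,x,c,\ell)$, where $u<v$ are events, $x\in\Psi$, $0\le c<m$ and $1\le\ell\le m$. A *witness* for $\kappa$ at a time $y'\le v$ is a plan with $c+\ell$ blocks such that:

- its first block starts at time $x+\lambda$ or later;
- its last $\ell$ blocks are $[y'+iL,\ y'+iL+T)$ for $0\le i<\ell$;
- the jobs whose windows lie in $[u,v)$ can be scheduled in the union of its blocks and $[u,x)$.

The interval $[u,x)$ is empty if $x\le u$. A *$C$-witness* is a witness whose first $c$ blocks have their endpoints in the set $C$.

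**Proposition 4.** *For every free train, with first endpoint $y$, there is a key $\kappa$ with the following properties.*

*(a) Let $C\supseteq\Psi$ be a finite set of integers containing all endpoints of $\sigma$ before $y$. Let $y_0$ be the largest element of $C+\lambda$ not exceeding $y$. Then $\kappa$ has a $C$-witness at every integer of $[y_0,y]$.*

*(b) The key $\kappa$ has no witness at any time greater than $y+\rho$.*

*Proof.* Let $z$ be the last endpoint of the train.

**Step 1: a chain of almost tight spans.** A *chain* is a sequence of spans $K_k=[u_k,v_k)$, $1\le k\le h$, with $u_1<y<v_h<z$, such that for $k<h$ we have $v_k<u_{k+1}$ and these two events lie in the same free block. The intervals $[v_k,u_{k+1})$ are its *spaces*. Its *weight* is
$$\sum_k\mathrm{sl}(K_k)-2\lambda\cdot(\text{number of cells covered by }K_1,\dots,K_h).$$
Proposition 3, applied to the first block of the train, gives a chain of weight at most $-2\lambda$. Fix a chain of minimum weight. Since there are at most $2n-1$ cells,
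$$\sum_k\mathrm{sl}(K_k)\le G-4\lambda. \tag{1}$$
Let $i_k$ be the index of the free block containing $v_k$. Block $i_h$ belongs to the given train. Every event in a free block is farther than $\rho$ from both ends of that block.

Let $K$ be a span that ends before $z$, meets $[u_1,v_h+\lambda)$, and is contained in no $K_k$. We claim that
$$\mathrm{sl}(K)\ge2\lambda+\sum_k\mathrm{sl}(K\cap K_k). \tag{2}$$
The maximal intervals of $K\cup K_1\cup\dots\cup K_h$ form a chain, because each new space lies in an old space or in block $i_h$. This chain covers at least one more cell. For spans $J,J'$ that overlap or touch, the definition of $W$ gives
$$\mathrm{sl}(J\cup J')\le\mathrm{sl}(J)+\mathrm{sl}(J')-\mathrm{sl}(J\cap J').$$
Merge the relevant $K_k$ into $K$ one at a time. The total slack of the chain grows by at most $\mathrm{sl}(K)-\sum_k\mathrm{sl}(K\cap K_k)$, so minimality of the weight gives (2). Taking $K$ to be a space shows that every space has length at least $2\lambda$.

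Moreover, $u_1$ lies in no free block. Such a block would belong to an earlier train. Adding the span of slack zero that Proposition 3 gives for it would cover a new cell without increasing the total slack. Any new space would lie in that block, so we would obtain a chain of smaller weight.

**Step 2: the key.** Let $i_0$ be the number of blocks starting before $u_1$. Then $i_0<i_1\le\dots\le i_h$. Let $x=\max\{e_{i_0},u_1-\lambda\}$, where $e_0=-\infty$. If $e_{i_0}>u_1-\lambda$, then block $i_0$ contains $u_1$ or ends within $\lambda$ of it, so it is not free. Hence $x\in\Psi$ in all cases.

The set $A\cap[u_1,\infty)$ consists of $[u_1,x)$ and the blocks after $i_0$, and these blocks start at $x+\lambda$ or later. Let $g$ be the first block of the given train. We take
$$\kappa=(u_1,v_h,x,c,\ell),\qquad c=g-1-i_0,\qquad \ell=i_h-g+1.$$

**Step 3: proof of (a).** The value $y_0$ exists and is at least $x+\lambda$. If $c>0$, it is also at least $e_{g-1}+\lambda$. For $y'\in[y_0,y]$, take blocks $i_0+1,\dots,g-1$ of $\sigma$, followed by the $\ell$ blocks prescribed by Definition 4. This is a plan, and it starts late enough.

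For $y'=y$, the prescribed blocks arise from blocks $g,\dots,i_h$ by moving endpoints to the left by at most $\rho$. So no endpoint passes an event. None does so while $y'$ decreases to $y_0$ either. Indeed, if $y'+iL$ or $y'+iL+T$ is an event for some $0\le i<\ell$, then $y'-\lambda\in\Psi$, and hence $y'\le y_0$.

The prescribed blocks therefore start no later than $y$ and extend at least to $v_h$. Each gap between them lies in the same cell as the corresponding gap of $\sigma$ and is no longer. Every cell of $[u_1,v_h)$ keeps at least its supply, which proves (a).

**Step 4: proof of (b).** Suppose $\kappa$ has a witness at $y'>y+\rho$. Number its blocks $[s'_i,e'_i)$ for $i_0<i\le i_h$, and let $A'$ be their union with $[u_1,x)$. We will use part of the witness to improve $\sigma$.

Since $s_{i_h}\le y+(\ell-1)(L+G)$ and $\rho\ge mG$, we have $s'_{i_h}>s_{i_h}+G$. Let $b\ge1$ be the least index with $s'_{i_b}>s_{i_b}+G$. Let $a$ be the largest index with $1\le a<b$ and $e'_{i_a}<u_{a+1}$, or $a=0$ if there is none. By the choice of $b$, we have $i_a<i_b$. For $a<k<b$,
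$$s'_{i_k}\le s_{i_k}+G<v_k\qquad\text{and}\qquad e'_{i_k}\ge u_{k+1}.$$
Thus $A'$ contains every space inside $I:=[u_{a+1},v_b)$.

Modify $\sigma$ as follows.

1. If $a>0$, end block $i_a$ at $u_{a+1}-\lambda$.
2. Replace the blocks strictly between $i_a$ and $i_b$ by the nonempty sets $[s'_i,e'_i)\cap I$ with $i_a<i<i_b$.
3. Postpone the start of block $i_b$ to $s^*=\min\{s'_{i_b},v_h'\}$, where $v_h':=v_b+\lambda$.

We have $s_{i_b}+G<s^*<e_{i_b}$. The inserted blocks end by $s^*-\lambda$. They start at least $\lambda$ after the preceding block, by item 1 if $a>0$ and by the choice of $x$ if $a=0$. So the result is a plan with no more blocks than $\sigma$. Let $A_1$ be its union.

The set $A_1$ contains $A'\cap I$. To see this, note that the witness blocks of index at least $i_b$ meet $I$ only inside $[s^*,v_b)$. If $a>0$, then $[u_1,x)$ and the witness blocks of index at most $i_a$ miss $I$. If $a=0$, then $[u_1,x)$ is retained.

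Outside $I$, the only usable time that is lost lies in
$$D=[u_{a+1}-\lambda,u_{a+1})\cup[v_b,v_b+\lambda),$$
where the first interval is omitted if $a=0$. Since spaces have length at least $2\lambda$, the set $D$ is disjoint from every $K_k$. Also, $I\cup D\subseteq[u_1,v_h+\lambda)$.

For every span $K$, the witness satisfies $|A'\cap K\cap K_k|\ge W(K\cap K_k)$. Consequently
$$|A_1\cap K|\ \ge\ |A\cap K|-|D\cap K|-\sum_{a<k\le b}\mathrm{sl}(K\cap K_k). \tag{3}$$
The same count over the whole line, together with (1), gives $|A_1|\ge|A|-(G-2\lambda)$.

Finally, move $e_{i_b}$ and all later endpoints of its train $G$ units to the right. Block $i_b$ has length at most $T$, because its start was postponed by more than $G$. The gap after the train, if any, was longer than $G+\lambda$. We thus obtain a plan $\sigma_2$. As far as the cells are concerned, this move only adds $G$ units of supply at the former last endpoint $z_b$ of that train, where $v_b+\lambda<z_b\le z$. The total length of $\sigma_2$ exceeds that of $\sigma$.

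It remains to check that $\sigma_2$ is feasible. Let $K$ be a span.

- If $K$ misses $I\cup D$, it loses no supply.
- If $K$ lies in some $K_k$, it misses $D$. By (3), it loses at most $\mathrm{sl}(K)$.
- If neither case applies and $K$ ends before $z$, it loses at most $\mathrm{sl}(K)$, by (2) and (3).
- Otherwise $K$ starts before $v_b+\lambda$ and ends after $z$. It loses less than $G$, by (1) and (3), and it gains $G$ at $z_b$.

So $\sigma_2$ is feasible, contradicting the choice of $\sigma$. ∎

To find witnesses and plans, we use a dynamic program. It inserts jobs in deadline order and splits the schedule at a time when no work is pending. This type of decomposition is used by Baptiste et al. (2012) and Angel et al. (2021).

**Proposition 5.** *Let $X_1,\dots,X_{2q}$ be explicitly listed sets of integers, and let $B$ be an interval, possibly empty. In polynomial time, one can find a plan with $q$ blocks whose $i$th endpoint lies in $X_i$ and whose union with $B$ accommodates a given set of jobs, or decide that none exists.*

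*Proof.* List in increasing order the events, the ends of $B$, the elements of all $X_i$, and one earlier time. Build a layered graph with one layer for each listed time. A vertex $w$ records its time $t_w$, the number of endpoints placed so far, and the last of them. An arc leads to the next layer, and it may place an endpoint there if the sets $X_i$ and Definition 1 permit. The time covered by an arc is usable if it lies in a block or in $B$. The graph has polynomial size, and the admissible plans correspond to the paths from the initial vertex to the last layer that place $2q$ endpoints.

Sort the jobs so that $d_1\le\dots\le d_n$, and let EDF break ties by index. Given a path from $u$ to $v$, run EDF on its usable time with the jobs $j\le k$ released in $[t_u,t_v)$. The path is *$k$-valid* if each of these jobs finishes by $\min\{d_j,t_v\}$. For a listed time $t$, let $V_k(u,v,t)$ be the maximum amount of usable time left idle after $t$, over all $k$-valid paths. It is $-\infty$ if there is no such path. Computing $V_0$ is a longest-path problem in an acyclic graph. For $k\ge1$ there are three cases.

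*Case 1: $r_k\notin[t_u,t_v)$.* Then $V_k(u,v,t)=V_{k-1}(u,v,t)$.

*Case 2: $r_k\in[t_u,t_v)$ and $t_v\le d_k$.* Let $\alpha=\min\{t,r_k\}$ and $\beta=\max\{t,r_k\}$. Consider the vertices $w$ with $t_w\le\beta$ for which $X=V_{k-1}(u,w,\alpha)$ and $Y=V_{k-1}(w,v,\beta)$ are finite. Then
$$V_k(u,v,t)=\begin{cases}\max_w\{X+Y-p_k:\ Y\ge p_k\}&\text{if }t\le r_k,\\[2pt] \max_w\{\min(Y,\,X+Y-p_k):\ X+Y\ge p_k\}&\text{if }t>r_k.\end{cases}$$
To prove this, let $f(s)$ be the idle time after $s$ on a $(k-1)$-valid path. Job $k$ takes the first $p_k$ idle units after $r_k$. So the path is $k$-valid exactly when $f(r_k)\ge p_k$, and it then leaves $\min\{f(t),f(\alpha)-p_k\}$ idle units after $t$.

Concatenating paths that attain $X$ and $Y$ gives a $(k-1)$-valid path with $f(\beta)=Y$ and $f(\alpha)\ge X+Y$. This proves "$\ge$".

For "$\le$", take a path attaining $V_k(u,v,t)$ and consider the schedule of the jobs $j<k$ on it. Let $w$ be its last vertex with $t_w\le\beta$ at which all previously released jobs are finished. The vertex $u$ qualifies, so $w$ exists. Both parts of the path are $(k-1)$-valid. There is no idle time in $[t_w,\beta)$, since the arc containing it would end at a later qualifying vertex. Hence $f(\beta)\le Y$ and $f(\alpha)\le X+Y$.

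*Case 3: $r_k\in[t_u,t_v)$ and $d_k<t_v$.* All jobs $j\le k$ must finish by $d_k$. So $V_k(u,v,t)$ is the maximum of $V_k(u,w,t)+V_0(w,v,t)$ over the vertices with $t_w=d_k$.

The table has polynomial size, and the desired plans are those given by $n$-valid paths. ∎

**Algorithm 1**

1. Compress the instance and set $C\leftarrow\Psi$.
2. Repeat the following round $m$ times.
   - For each key $\kappa=(u,v,x,c,\ell)$, consider every $y_0\in C+\lambda$ at which $\kappa$ has a $C$-witness. By bisection on $[y_0,v+1]$, find $y'\ge y_0$ such that $\kappa$ has a $C$-witness at $y'$ but not at $y'+1$. Let $y_\kappa$ be the largest value found, if any.
   - Then add to $C$ all integers $y_\kappa+iT+\delta$ with $0\le i\le m$ and $|\delta|\le\rho$.
3. For $q=1,\dots,m$, look for a feasible plan with $q$ blocks and all endpoints in $C$. Return the first one found. If there is none, report infeasibility.

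The bisection does not need monotonicity. It maintains a left end that has a $C$-witness and a right end that has none.

**Proposition 6.** *Algorithm 1 is optimal and runs in time polynomial in the input size and $\lambda$. Hence the number of calibrations can be minimized in time polynomial in the input size and $\min\{\lambda,T\}$.*

*Proof.* Any returned plan is feasible. Suppose the instance is feasible. We show by induction that after $k$ rounds, $C$ contains all pinned trains of $\sigma$ and its first $k$ free trains. This holds for $k=0$.

Let $y$ be the first endpoint of the next free train, and let $\kappa$ be its key from Proposition 4. All endpoints before $y$ are in $C$. By (a), one of the bisections for $\kappa$ cannot stop below $y$. By (b), none stops above $y+\rho$. So $y\le y_\kappa\le y+\rho$. Each endpoint of the train equals $y+iT+\delta$ with $0\le i\le m$ and $0\le\delta\le\rho$, and is therefore added to $C$. After $m$ rounds, $C$ contains all endpoints of $\sigma$, and the last step finds an optimal plan.

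We have $\rho=O(mn\lambda)$ and $|\Psi|=O(nm\rho)$. There are $O(n^2m^2|\Psi|)$ keys, and this set is the same in every round. Each key adds $O(m\rho)$ times per round. Since $m=O(n^4)$, the size of $C$ stays polynomial in $n$ and $\lambda$. Each search for a witness or a plan is one application of Proposition 5. The last statement follows by using the algorithm from the end of Section 2 when $T<\lambda$. ∎

## 4 Arbitrary activation length and resource augmentation

Proposition 1 rules out ordinary approximation algorithms unless P = NP. We now allow the machine to become usable slightly earlier, while each calibration still expires $L$ time units after it starts.

**Proposition 7.** *Let $0<\varepsilon<1$. In time polynomial in the input size and $1/\varepsilon$, one can either correctly report that the instance is infeasible, or find a schedule that is feasible for activation length $(1-\varepsilon)\lambda$ and calibration length $T+\varepsilon\lambda$. This schedule uses no more calibrations than the optimum of the original instance.*

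*Proof.* If $W(K)>|K|$ for some span, report infeasibility. Let $\delta=\lfloor\varepsilon\lambda/(5(n+2))\rfloor$ and $\eta=(n+2)\delta$. If $\delta=0$, then $\lambda=O(n/\varepsilon)$ and Proposition 6 applies directly.

Otherwise, round to multiples of $\delta$. Round $r_j$ down, and round $p_j$ and $d_j+n\delta$ up, to obtain the new job data. The new calibration length is $T+\eta$ rounded down, and the new activation length is $\lambda-\eta$ rounded up. Measured in units of $\delta$, this activation length is $O(n/\varepsilon)$. We solve the rounded instance by Proposition 6.

Its optimum is at most the original one. Indeed, take a feasible plan with union $A$, round each block outwards, and extend it by $n\delta$ to the right. This is a plan for the new lengths. Consider a nonempty set of jobs, and let $[r,d)$ be the smallest interval containing their original windows. Inside $[r,d+n\delta)$, the new plan contains $A\cap[r,d)$ and the $n\delta$ units that follow the right end of this set. These extra units pay for rounding the processing times, so Horn's criterion holds.

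If the rounded instance is infeasible, we may therefore report infeasibility. Otherwise, extend each block of its optimal plan by $2\eta$ on both sides. Blocks now have length at most $T+5\eta\le T+\varepsilon\lambda$, and gaps have length at least $\lambda-5\eta\ge(1-\varepsilon)\lambda$.

Let $K=[t,t')$ be an original span with $W(K)>0$, and let $K^+=[t-\eta,t'+\eta)$. Before the extension, $K^+$ had supply at least $W(K)$. If the extended blocks cover $K$, its supply is $|K|\ge W(K)$. Otherwise, a complete extension of length $2\eta$ lies between an uncovered point of $K$ and a point of $K^+$ that was already usable. Then $K^+$ has supply at least $W(K)+2\eta$, so $K$ has supply at least $W(K)$. ∎

## 5 Arbitrary activation length and no early recalibration

The reduction of Proposition 1 offers a choice between one full block and two shorter ones. Without early recalibration, all blocks are full and this choice disappears. As in Lazy Binning, we can then start every calibration as late as possible.

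**Proposition 8.** *If early recalibration is forbidden, the number of calibrations can be minimized in polynomial time for arbitrary $\lambda$ and $T$.*

*Proof.* Compress the instance and try $q=1,\dots,m$ blocks in turn. Let $t_{\min}$ and $t_{\max}$ be the first and last events. An optimal plan satisfies $t_{\min}-T<s_i<t_{\max}$. We maintain upper bounds $b_i$ on the starts, initially $b_i=t_{\max}$, and lower them by two rules.

1. For $i<q$, set $b_i\leftarrow\min\{b_i,\ b_{i+1}-L\}$.
2. For a span $K=[t,t')$ with $W(K)>0$ and an index $i$, let
$$w=W(K)+\begin{cases}(i-1)T+\min\{T,\,t-b_i\}&\text{if }b_i<t,\\0&\text{otherwise,}\end{cases}$$
and let $k=\lceil w/T\rceil$. If $k>q$, reject $q$. Otherwise set $b_k\leftarrow\min\{b_k,\ t'-w+(k-1)T\}$.

We also reject $q$ as soon as some $b_i\le t_{\min}-T$.

**Correctness.** Consider a feasible plan of $q$ full blocks with $s_i\le b_i$ for all $i$. Rule 1 preserves these inequalities. In rule 2, the plan supplies at least $w-W(K)$ units before $t$, and hence at least $w$ units before $t'$. Its $k$th block must therefore exist and start by $t'-w+(k-1)T$. So the optimal value of $q$ is never rejected.

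Conversely, suppose no rule changes a bound or rejects. By rule 1, the blocks $[b_i,b_i+T)$ form a plan. For a span $K=[t,t')$ with $W(K)>0$, apply rule 2 with the last $i$ such that $b_i<t$, or with any $i$ if there is none. The plan supplies exactly $w-W(K)$ units before $t$ and at least $w$ units before $t'$. It is thus feasible.

**Running time.** For fixed $K$ and $i$, the range of $b_i$ splits into at most four intervals, on each of which $k$ is constant and rule 2 has a fixed form. It either rejects, or reads $b_k\leftarrow\min\{b_k,\gamma\}$ or $b_k\leftarrow\min\{b_k,b_i+\gamma\}$ for a constant $\gamma$. Start a new *phase* whenever a bound leaves one of these intervals. Bounds only decrease, so there are $O(qn^2)$ phases.

Within a phase, the rules are the Bellman–Ford updates of a fixed weighted graph. If this graph has no negative cycle, then $q+1$ passes over the rules reach a fixed point, reject, or end the phase.

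Otherwise, find a simple cycle of weight $-\Delta<0$ and repeatedly apply its rules in order, starting from one of its vertices $i$. After the first traversal, $b_i$ is at most $b_k$ plus the weight of the cycle from $k$ to $i$, for every other vertex $k$ of the cycle. Hence every update of the second traversal takes effect, and each later traversal lowers all bounds on the cycle by exactly $\Delta$. Integer division tells us how many traversals can be completed before the phase ends or $q$ is rejected, and we perform them all at once. Each phase therefore takes polynomial time. ∎

## 6 Conclusion

For preemptive jobs on one machine with one calibration type, an activation length makes even feasibility NP-complete. The hardness is weak, and it requires a large $\lambda$, a large $T$ and early recalibration together. If either length is polynomially bounded, or if early recalibration is forbidden, an optimal schedule can be found in polynomial time.

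The polynomial in Proposition 6 has a high degree, and a practical algorithm for small $\lambda$ remains to be found. Our exchange argument also uses that all calibrations have the same length and cost. It would be interesting to know whether Proposition 7 has an analogue for several calibration types, with a factor $1+\varepsilon$ in the cost.
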